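# Optimal Rates with Individual Iterates: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Yang, Tang and Zhou (2019) state that a test on consecutive Bregman distances selects an iterate of stochastic composite mirror descent with expected error $O(T^{-1/2})$ for convex objectives and $O(T^{-1})$ for strongly convex objectives. These bounds cannot be proved as stated, because they are false: on a hinge-loss problem in the plane, the selected iterate loses a factor $\log T$ in both cases. We give a short proof of a corrected theorem, in which only the selection rule changes. The new rule is a deterministic function of the data, uses $O(T)$ examples and stores a constant number of vectors. One inequality yields both optimal rates, without an averaged iterate or any smoothness of the mirror map.

## 1 Introduction

Stochastic composite mirror descent (SCMD) [5] treats the regularizer exactly, so its iterates can be sparse. Its classical guarantees concern an average of iterates, which is usually dense, or an iterate drawn at random. With standard step sizes, the last iterate can be worse by a logarithmic factor [7, 18].

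Lei, Yang, Tang and Zhou [14] asked whether one can select a single iterate, without a random draw, and keep the optimal rates. Their main result [14, Theorems 1, 2 and 6] asserts that their algorithm SCMDI does so.

**We do not prove that result as printed, since it is false.** Its proof substitutes a data-dependent time into an inequality established only for fixed times. We prove the following instead.

- SCMDI violates all three printed bounds, already in dimension two (Theorem 4).
- A different deterministic rule, selecting among the same iterates with the same step sizes, attains the claimed rates under fewer assumptions (Theorem 1 and Corollaries 2 and 3). It uses $O(T)$ held-out examples. With a large enough absolute multiple of $T$ such examples, it also attains the printed constants.

The positive result rests on three short lemmas: a one-step inequality, its sum over a window, and a symmetry argument. No result of [14] is assumed.

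Section 2 describes the two rules and Section 3 states the results. Sections 4 and 5 discuss earlier work and conclude. Appendices A and B prove the corrected theorem, and Appendix C, which is independent of them, gives the counterexample.

## 2 Algorithms with Motivations

### 2.1 Background

Examples $z=(x,y)\in\mathbb R^{d+1}$ are drawn independently from a fixed distribution. The loss $f(\cdot,z)$ and the regularizer $r$ are nonnegative convex functions on $\mathbb R^d$. Write
$$F(w)=\mathbb E_z f(w,z),\qquad h(w,z)=f(w,z)+r(w),\qquad \phi=F+r.$$
Let $w^*$ minimize $\phi$, and put $\phi^*=\phi(w^*)$. Primes denote subgradients in $w$, with $h'=f'+r'$ and $F'=\mathbb E_zf'$.

For a differentiable, strongly convex mirror map $\Psi$, let $D_\Psi(w,\tilde w)=\Psi(w)-\Psi(\tilde w)-\langle\nabla\Psi(\tilde w),w-\tilde w\rangle$. From a fixed $w_1$, SCMD computes
$$w_{t+1}=\arg\min_w\Big\{D_\Psi(w,w_t)+\eta_t\big(\langle f'(w_t,z_t),w\rangle+r(w)\big)\Big\}.\tag{2.1}$$

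### 2.2 Algorithms

Both rules select a time in the window $I=\{T,\dots,2T-1\}$.

SCMDI [14, Algorithm 1] first forms an average $\bar w=\sum_{t\le T}a_tw_t$. The weights are $a_t=1/T$ in the convex case and $a_t\propto(t+1)(t+2)\eta_t$ in the strongly convex case. It returns $w_{T^*}$, where $T^*$ is the last $t\in I$ such that
$$\Delta_t:=D_\Psi(\bar w,w_t)-D_\Psi(\bar w,w_{t+1})\le T^{-1}D_\Psi(\bar w,w_T).\tag{2.2}$$

Our rule uses the strict lexicographic order $\prec$ on examples.

> **Algorithm 1.** Input: $w_1$, step sizes $\{\eta_t\}$, $T$, and a prime $n\ge T$.
>
> 1. Read held-out examples $\zeta_0,\dots,\zeta_{n-1}$. With indices modulo $n$, let $S=\{i:\zeta_i\prec\zeta_{i+1}\}$ and $J=\big(\sum_{i\in S}i\big)\bmod n$.
> 2. Run (2.1) on fresh examples.
> 3. If $S\ne\emptyset$, let $\tau=T+(J\bmod T)$. Otherwise let $\tau$ be the first minimizer of $h(w_t,\zeta_0)$ over $t\in I$.
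> 4. Return $w_\tau$.

Bertrand's postulate provides a prime $n\in[T,2T]$. The sum in step 1 and the minimum in step 3 can both be maintained in one pass, so only a constant number of vectors is stored.

**Remark 1 (online version).** Suppose the step sizes do not depend on $T$. Hold out the first two of every three incoming examples, and run SCMD on the rest. For each $T=2^k$, apply the rule to the first $n$ held-out examples, where $n$ is the least prime with $n\ge T$. After $N\ge3$ examples, the last completed window has $T>N/12$. The rates below therefore also hold without a known horizon.

### 2.3 Motivation

The analysis in [14] shows that, for each fixed $t\in I$,
$$\eta_t\mathbb E[\phi(w_t)-\phi(\bar w)]\le\mathbb E\Delta_t+O(\eta_t^2).$$
It then sets $t=T^*$ to obtain [14, (B.5)]. However, the displayed inequality uses the fact that the noise $\eta_t\langle f'(w_t,z_t)-F'(w_t),\bar w-w_t\rangle$ has mean zero. The test (2.2) observes this very noise, so its mean at time $T^*$ need not vanish.

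A uniformly drawn time has no such bias, and the order of a held-out sample supplies one. Since $n$ is prime, rotating a nonconstant sample makes $J$ run through all residues modulo $n$. This fails only when all held-out examples coincide. But with probability at least $1-1/(n+1)$, either they do not coincide or a fresh example equals them too. In the exceptional case it is therefore safe to minimize the one observed loss.

## 3 Optimal Convergence Rates

We work under the standing assumptions of [14]. For some norm and some $\sigma_\Psi>0$, we have $D_\Psi(w,\tilde w)\ge\frac{\sigma_\Psi}2\|w-\tilde w\|^2$. There are $A,B>0$ such that, in the dual norm,
$$\|f'(w,z)\|_*^2\le Af(w,z)+B,\qquad\|r'(w)\|_*^2\le Ar(w)+B.\tag{3.1}$$
There are $\sigma_F,\sigma_r\ge0$ such that, for $g\in\{F,r\}$ and all subgradients,
$$g(w)\ge g(\tilde w)+\langle g'(\tilde w),w-\tilde w\rangle+\sigma_gD_\Psi(w,\tilde w).\tag{3.2}$$
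Put
$$\sigma_\phi=\sigma_F+\sigma_r,\qquad C=\frac{A\phi^*+2B}{\sigma_\Psi},\qquad\kappa=2+1064\sqrt{T/n}.$$
Thus $\kappa$ is bounded by an absolute constant, which we have not optimized.

**Theorem 1.** *If $\sigma_\Psi/(2A)\ge\eta_T\ge\dots\ge\eta_{2T}>0$, then the output of Algorithm 1 satisfies*
$$\mathbb E\phi(w_\tau)-\phi^*\le\frac{\kappa V}{T\eta_{2T}},\qquad\text{where}\quad V=\mathbb ED_\Psi(w^*,w_T)+C\sum_{t\in I}\eta_t^2 .$$

### 3.1 Convex objectives

Part (a) below corrects [14, Theorem 1], and part (b) corrects [14, Theorem 2]. The assumptions made there on $\mathbb ED_\Psi(\bar w,w_T)$ and on the growth of $D_\Psi$ are no longer needed.

**Corollary 2.** *Let $\{\eta_t\}$ be non-increasing, with $\eta_1\le\sigma_\Psi/(2A)$.*

*(a) If $\eta_t=\mu/\sqrt t$ and $\mathbb ED_\Psi(w^*,w_T)\le D$, then*
$$\mathbb E\phi(w_\tau)-\phi^*\le\frac{\sqrt2\,\kappa\,(D/\mu+\mu C)}{\sqrt T}.$$

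*(b) In general, with $D_T=D_\Psi(w^*,w_1)+C\sum_{t\le T}\eta_t^2$,*
$$\mathbb E\phi(w_\tau)-\phi^*\le\frac{2\kappa D_T}{T\eta_{2T}}.$$
*For $\eta_t=\mu/\sqrt T$, this is $O(T^{-1/2})$.*

### 3.2 Strongly convex objectives

The next statement corrects [14, Theorem 6] and removes its assumption that $\Psi$ is smooth.

**Corollary 3.** *Let $\sigma_\phi>0$, $\eta_t=2/(\sigma_\phi t+2\sigma_F)$ and $T\ge4A/(\sigma_\Psi\sigma_\phi)$. Let $t_0$ be the first $t$ with $\eta_t\le\sigma_\Psi/(2A)$, and put $C_0=\sigma_\Psi^{-1}\big(A\max_{t\le t_0}\mathbb E\phi(w_t)+2B\big)$. Then*
$$\mathbb E\phi(w_\tau)-\phi^*\le\frac{2\kappa\big(\sigma_\phi^2D_\Psi(w^*,w_1)+12C_0\big)}{\sigma_\phi T}.$$

**Remark 2 (constants).** If $n\ge532^2T$, then $\kappa\le4$, and each of our three bounds is at most its printed counterpart:

- The constant in [14, Theorem 1] is $(4+2\sqrt2)D/\mu+10\mu C$.
- The hypothesis $D_\Psi(w,\tilde w)\le L_\Psi\|w-\tilde w\|^\alpha$ of [14, Theorem 2] forces $\alpha=2$ and $L_\Psi\ge\sigma_\Psi/2$. The bound there is thus at least $12D_T/(T\eta_{2T})$.
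- The explicit constant in [14, Theorem 6] is at least $16\sigma_\phi^2D_\Psi(w^*,w_1)+256C_0$.

### 3.3 A lower bound for SCMDI

The change of rule cannot be avoided. Consider the following settings, each with $\Psi=\frac12\|\cdot\|_2^2$ and $\sigma_F=0$.

| Setting | $\eta_t$ | $\sigma_r$ | $(A,B)$ | Statement of [14] |
|---|---|---|---|---|
| (i) | $t^{-1/2}$ | $0$ | $(1/2,1)$ | Theorem 1 |
| (ii) | $T^{-1/2}$ | $0$ | $(1/2,1)$ | Theorem 2 |
| (iii) | $1/t$ | $2$ | $(8,2)$ | Theorem 6 |

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. In each setting and for every sufficiently large $T$, there is a regularized linear model in $\mathbb R^2$ with the hinge loss that satisfies (3.1) and (3.2), has $w_1=w^*=0$ and $\phi^*\le2$, keeps all iterates in $[-1,2]^2$, and gives*
$$\mathbb E\phi(w_{T^*})-\phi^*\ge c\,\eta_T\log T.$$

These instances meet all hypotheses of the statements in the table. The explicit constants of those statements stay bounded as $T$ grows, so each would give an error $O(\eta_T)$. All three are therefore false.

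As usual for worst-case lower bounds, the instance depends on $T$. Theorem 4 does not address bounds whose constants may depend arbitrarily on the distribution.

## 4 Discussions

The closest work is [14], from which we take the question, the assumptions and the window $I$. Its argument requires a convergence rate for $\bar w$, a bound on $D_\Psi(\bar w,w_T)$, and a transfer from $\bar w$ to the selected iterate. The first two are handled separately in each regime. Our proof has none of these steps, and the regimes differ only in the estimate of $V$.

The optimization estimates we use are standard. Lemma A.1 is the one-step bound of [5], in essentially the form of [14, Lemma A.1]. Summing it over a final window is the argument behind suffix averaging [17]. The recursion in Corollary 3 follows [12] and [14, Theorem 4]. We learned the summation by parts in Lemma A.2 from [9]. If an external random draw is allowed, the first half of Lemma A.2 already gives Theorem 1 with $\kappa=2$. That observation is folklore.

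Extracting uniform randomness by symmetry goes back to von Neumann [19]. Rotating a sample of prime length is Dijkstra's device [4], and summing positions modulo a prime also comes from that literature [6, 13]. The bound $1/(n+1)$ is a leave-one-out argument in the style of [8]. Repeated examples are also treated separately in the derandomization of [16]. Our contribution here is the combination in Lemma A.3, which gives a deterministic selection for every distribution, including point masses and distributions close to them.

Other output rules have different guarantees. The penalized empirical selection of [3] is deterministic, but assumes bounded losses and pays a term of order $\sqrt{\log T/T}$. The rule of [2] improves on a uniform draw while remaining randomized. The last iterate becomes optimal with step sizes tailored to the horizon [10, 15], but no fixed horizon-free schedule achieves this in the convex case [11]. With steps proportional to $t^{-1/2}$, it can lose a logarithm even on the real line [1].

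Theorem 4 has a different cause from these last-iterate bounds. On our instances the last iterate has error $O(\eta_T)$ (Remark 3), and the test (2.2) itself creates the loss. We know of no earlier counterexample to [14].

## 5 Conclusion

A deterministic choice of one SCMD iterate attains the optimal convex and strongly convex rates, but the choice made by SCMDI does not. Our correction is a worst-case guarantee only. On a nonconstant sample, Algorithm 1 behaves like a nearly uniform draw, and we do not claim for it the empirical advantages reported for SCMDI.

## References

[1] G. Beretta, T. Cesari, and R. Colomboni. The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143, 2026.

[2] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

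[4] E. W. Dijkstra. Making a fair roulette from a possibly biased coin. *Information Processing Letters*, 36:193, 1990.

[5] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. In *COLT*, 2010.

[6] D. Feldman, R. Impagliazzo, M. Naor, N. Nisan, S. Rudich, and A. Shamir. On dice and coins: models of computation for random generation. *Information and Computation*, 1993.

[7] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

[8] D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[9] M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. In *ICML*, 2023.

[10] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. In *COLT*, 2019.

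[11] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[12] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[13] X. Lei. An efficient method for generating a discrete uniform distribution using a biased random source. *Journal of Applied Probability*, 2023.

[14] Y. Lei, P. Yang, K. Tang, and D.-X. Zhou. Optimal stochastic and online learning with individual iterates. In *NeurIPS*, 2019, with supplementary material.

[15] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*, 2024.

[16] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

[17] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *ICML*, 2012.

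[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

[19] J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

## A Lemmas Behind the Algorithm

In Appendices A and B we take $\sigma_\Psi=1$. This loses nothing: multiplying the norm by $\sqrt{\sigma_\Psi}$ divides $A$ and $B$ by $\sigma_\Psi$ and leaves the iterates unchanged. Write
$$d_t=D_\Psi(w^*,w_t),\qquad e_t=\phi(w_t)-\phi^*,\qquad G_t=\tfrac12\|h'(w_t,z_t)\|_*^2,$$
and let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. By (3.1),
$$\tfrac12\mathbb E_z\|h'(w,z)\|_*^2\le A(\phi(w)-\phi^*)+C\quad\text{for every }w.\tag{A.1}$$

**Lemma A.1 (one step).** *Let $\xi_t=\eta_t\langle f'(w_t,z_t)-F'(w_t),w^*-w_t\rangle$. Then*
$$(1+\sigma_r\eta_t)d_{t+1}\le(1-\sigma_F\eta_t)d_t-\eta_te_t+\xi_t+\eta_t^2G_t.\tag{A.2}$$
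*Moreover, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2\le4\eta_t^2d_t\,\mathbb E_tG_t$.*

*Proof.* Put $g=f'(w_t,z_t)$. Optimality in (2.1) gives $q\in\partial r(w_{t+1})$ with $\eta_t(g+q)=\nabla\Psi(w_t)-\nabla\Psi(w_{t+1})$. Expanding the Bregman distances, we get
$$d_{t+1}-d_t=\eta_t\langle g+q,w^*-w_{t+1}\rangle-D_\Psi(w_{t+1},w_t).$$
By (3.2) and the subgradient inequality for $r$ at $w_t$,
$$\begin{aligned}
\eta_t\langle g,w^*-w_t\rangle&\le\xi_t+\eta_t\big(F(w^*)-F(w_t)-\sigma_Fd_t\big),\\
\langle q,w^*-w_{t+1}\rangle&\le r(w^*)-r(w_t)+\langle r'(w_t),w_t-w_{t+1}\rangle-\sigma_rd_{t+1}.
\end{aligned}$$
Substituting these gives (A.2), because
$$\eta_t\langle h'(w_t,z_t),w_t-w_{t+1}\rangle-\tfrac12\|w_t-w_{t+1}\|^2\le\eta_t^2G_t.$$
Finally, $\xi_t$ equals $\eta_t\langle h'(w_t,z_t),w^*-w_t\rangle$ minus its conditional mean, and $\|w^*-w_t\|^2\le2d_t$. This gives both moment statements. ∎

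When $\eta_tA\le1/2$, (A.1) and (A.2) imply
$$\mathbb E_td_{t+1}+\tfrac12\eta_te_t\le d_t+C\eta_t^2.\tag{A.3}$$
For the next two lemmas, assume the hypothesis of Theorem 1 and $V<\infty$. Put $m=\max_{t\in I}d_t$.

**Lemma A.2 (the window).** *We have $\sum_{t\in I}\eta_t\mathbb Ee_t\le2V$ and $\mathbb Em\le132V$.*

*Proof.* Summing (A.3) over $I$ in expectation gives the first claim. Together with (A.1) and $\eta_tA\le1/2$, it shows that
$$\mathbb Ed_T+\sum_{t\in I}\eta_t^2\mathbb EG_t\le2V.$$

Let $m_t=\max_{T\le s\le t}d_s$. Define the martingale $M_k=\sum_{t=T}^k\xi_t/\sqrt{m_t}$, with $0/0=0$, and put $M=\max_{k\in I}|M_k|$. Doob's inequality $\mathbb EM^2\le4\mathbb EM_{2T-1}^2$ and Lemma A.1 give
$$\mathbb EM^2\le16\sum_{t\in I}\eta_t^2\mathbb EG_t\le32V.$$
Since $m_t$ is non-decreasing, summation by parts gives $\sum_{t=T}^k\xi_t\le2\sqrt m\,M\le m/2+2M^2$ for every $k\in I$. Summing (A.2) up to the time at which $d_t$ is largest therefore yields
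$$m\le d_T+\sum_{t\in I}\eta_t^2G_t+m/2+2M^2.$$
Hence $\mathbb Em\le2(2V+64V)=132V$. ∎

**Lemma A.3 (selection).** *For every $\epsilon>0$,*
$$\mathbb Ee_\tau\le\Big(\frac1T+\frac1n\Big)\sum_{t\in I}\mathbb Ee_t+\epsilon\,(A\,\mathbb Ee_\tau+C)+\frac{4\,\mathbb Em}{\epsilon n}.$$

*Proof.* Condition on the training examples, so that the iterates are fixed. Let $\mathcal E=\{S=\emptyset\}$. This is the event that all the $\zeta_i$ are equal.

Outside $\mathcal E$ we have $0<|S|<n$, since a strict order has no cycle. Rotating the sample by $j$ places preserves its law and adds $j|S|$ to $J$ modulo $n$. As $n$ is prime, $J$ is uniform on $\mathcal E^c$. Each $t\in I$ arises from at most $n/T+1$ values of $J$, so
$$\mathbb E[\mathbf 1_{\mathcal E^c}e_\tau]\le\mathbb P(\mathcal E^c)\Big(\frac1T+\frac1n\Big)\sum_{t\in I}e_t.\tag{A.4}$$

Now draw a fresh example $\zeta$, and let $\mathcal N=\mathcal E\cap\{\zeta\ne\zeta_0\}$. Among $n+1\ge3$ examples, at most one can differ from the others while those all agree. By exchangeability, $\mathbb P(\mathcal N)\le1/(n+1)$.

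Fix $t\in I$. On $\mathcal E\setminus\mathcal N$, the choice of $\tau$ gives $h(w_\tau,\zeta)\le h(w_t,\zeta)$. On $\mathcal N$ we use convexity and $\|w_\tau-w_t\|\le\sqrt{8m}$. Thus
$$\mathbf 1_{\mathcal E}\big(h(w_\tau,\zeta)-h(w_t,\zeta)\big)\le\mathbf 1_{\mathcal N}\sqrt{8m}\,\|h'(w_\tau,\zeta)\|_*\le\frac\epsilon2\|h'(w_\tau,\zeta)\|_*^2+\frac{4m}\epsilon\mathbf 1_{\mathcal N}.$$
Since $\zeta$ is independent of $(\tau,\mathbf 1_{\mathcal E})$, taking expectations and using (A.1) gives
$$\mathbb E[\mathbf 1_{\mathcal E}e_\tau]\le\mathbb P(\mathcal E)e_t+\epsilon(A\,\mathbb Ee_\tau+C)+\frac{4m}{\epsilon n}.$$
Average over $t\in I$, add (A.4), and remove the conditioning. ∎

## B Proofs of Convergence Rates

*Proof of Theorem 1.* We may assume $V<\infty$. Then $\mathbb Ee_\tau\le\sum_{t\in I}\mathbb Ee_t<\infty$. Put $\delta=\sqrt{T/n}\le1$ and $W=V/(T\eta_{2T})$, and note that $C\eta_{2T}\le W$. Lemmas A.2 and A.3 with $\epsilon=\delta\eta_{2T}$ give
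$$\mathbb Ee_\tau\le2(1+\delta^2)W+\tfrac\delta2\mathbb Ee_\tau+\delta W+528\delta W.$$
Since $(1-\delta/2)^{-1}\le1+\delta$, we conclude that $\mathbb Ee_\tau\le(1+\delta)(2+531\delta)W\le\kappa W$. ∎

*Proof of Corollary 2.* In (a), $V\le D+C\mu^2$ and $T\eta_{2T}=\mu\sqrt{T/2}$. In (b), summing (A.3) over $t<T$ gives $V\le d_1+C\sum_{t<2T}\eta_t^2\le2D_T$. Apply Theorem 1. ∎

*Proof of Corollary 3.* By (A.1), $\sqrt{A\phi+2B}$ is Lipschitz, so $\phi$ grows at most quadratically. Induction in (A.2) then shows that every $\mathbb Ed_t$ and $\mathbb Ee_t$ is finite, and hence so is $C_0$.

For all $t$ we have $-\eta_t\mathbb Ee_t+\eta_t^2(A\mathbb Ee_t+C)\le C_0\eta_t^2$. For $t\le t_0$ this follows from the definition of $C_0$, and for $t>t_0$ from $\eta_tA\le1$ and $C\le C_0$. Inserting the step sizes into (A.2) gives
$$\mathbb Ed_{t+1}\le\frac t{t+2}\mathbb Ed_t+\frac{4C_0}{\sigma_\phi^2\,t(t+2)}.$$
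Multiply by $(t+1)(t+2)$ and sum over $t<T$ to obtain $T(T+1)\mathbb Ed_T\le2d_1+8C_0T/\sigma_\phi^2$. Also $\sum_{t\in I}\eta_t^2\le4/(\sigma_\phi^2T)$, so
$$V\le\frac{d_1+12C_0/\sigma_\phi^2}{T}.$$
Finally, $T\eta_{2T}\ge1/(2\sigma_\phi)$, and the assumption on $T$ gives $\eta_TA\le1/2$. Apply Theorem 1. ∎

## C Proof of the Lower Bound

The first coordinate of our instance makes rare jumps and drifts between them. With constant probability, it drifts towards its average throughout the final steps. The test (2.2) can then be passed only when the second coordinate is unusually large.

All implicit constants below are absolute, and limits are taken as $T\to\infty$.

*Proof of Theorem 4.* Set
$$K=\Big\lfloor\frac{\log T}{100}\Big\rfloor,\qquad p=\Big(\frac{K^2}T\Big)^{1/3},\qquad L=\lfloor T^{1/4}\rfloor,\qquad s=2T-L,\qquad\eta=\eta_{2T}.$$
Then $\sqrt{pT}=K/p$, $pL\to0$, $L\eta\to0$ and $\eta\asymp\eta_T$.

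**The instance.** Write $w=(u,v)$, $\bar w=(\bar u,\bar v)$ and $\sigma=\sigma_r\in\{0,2\}$. The label is always $1$. The input $x$ is $(1,0)$ with probability $p$, $(0,1)$ with probability $1/4$, and $0$ otherwise. Let
$$f(w,z)=(1-\langle w,x\rangle)_+,\qquad r(w)=p|u+1|+\tfrac12|v|+\tfrac\sigma2\|w\|_2^2,$$
with $f'=0$ at the kink.

We have $\|f'\|_2^2\le1$. Also $\|r'\|_2^2\le1$ if $\sigma=0$, and $\|r'\|_2^2\le2+8r$ if $\sigma=2$. Thus (3.1) and (3.2) hold with the stated parameters. From $(1-u)_++|u+1|\ge2$ and $(1-v)_+\ge1-|v|$ we get
$$\phi(w)\ge\phi(0)+|v|/4,\qquad\phi(0)=1+p.\tag{C.1}$$
We may therefore take $w_1=w^*=0$.

Write $x_t=(\alpha_t,\beta_t)$. The update (2.1) becomes
$$u_{t+1}=\max\Big\{-1,\frac{u_t+\eta_t(\alpha_t\mathbf 1_{u_t<1}-p)}{1+\sigma\eta_t}\Big\},\qquad v_{t+1}=\frac{\big(v_t+\eta_t(\beta_t\mathbf 1_{v_t<1}-\frac12)\big)_+}{1+\sigma\eta_t}.\tag{C.2}$$
In particular, $w_t\in[-1,2]\times[0,2]$. The averaging weights satisfy $\sum_{t\le T}a_t\eta_t=O(\eta)$ in all three settings; in (iii) this follows from $a_t=O(t/T^2)$.

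**Step 1: the second coordinate is usually small.** Let $Y_t=v_t/\eta_t$. Then
$$Y_{t+1}\le(Y_t+\beta_t-\tfrac12)_++t^{-1/2}.$$
In (ii) and (iii), this holds because $\eta_t/(1+\sigma\eta_t)\le\eta_{t+1}$. In (i), it holds because $v_{t+1}(\sqrt{t+1}-\sqrt t)\le t^{-1/2}$.

Since $\mathbb E\exp(\beta_t-\frac12)<0.9$, we obtain
$$\mathbb E\exp(Y_{t+1})\le\exp(t^{-1/2})\big(1+0.9\,\mathbb E\exp(Y_t)\big).$$
This recursion is a contraction for all large $t$, so $\mathbb E\exp(Y_t)=O(1)$. Consequently,
$$\mathbb Ev_t=O(\eta_t),\qquad\mathbb E\bar v=O(\eta).\tag{C.3}$$

**Step 2: the first coordinate is nearly Gaussian.** Define
$$U_1=0,\qquad U_{t+1}=\frac{U_t+\eta_t(\alpha_t-p)}{1+\sigma\eta_t},\qquad\bar U=\sum_{t\le T}a_tU_t.$$
Then $U_t=\sum_{j<t}\gamma_{jt}(\alpha_j-p)$, where $\gamma_{jt}=\eta_j$ in (i) and (ii), and $\gamma_{jt}=\frac{j+1}{t(t+1)}$ in (iii).

In (iii), $|U_t|\le1/2$ always. In (i) and (ii), Kolmogorov's maximal inequality gives
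$$\mathbb P\Big(\max_{t\le2T}|U_t|\ge1\Big)\le p\sum_{t<2T}\eta_t^2=O(p\log T).$$
Hence, with probability tending to one, $u_t=U_t$ for all $t\le2T$.

For $t\in\{T,s\}$, write $U_t-\bar U=\sum_{j<t}\theta_{jt}(\alpha_j-p)$. All these coefficients are $O(\eta)$. Indeed, $\theta_{jt}=\eta_j\min\{1,j/T\}$ in (i) and (ii), while $|\theta_{jt}|\le\eta_t+\sum_ka_k\eta_k$ in (iii). Moreover, $\theta_{js}=\gamma_{js}\ge\eta/2$ for $T\le j<s$. Therefore
$$\mathbb E(U_T-\bar U)^2=O(pT\eta^2),\qquad\operatorname{Var}(U_s-\bar U)\asymp pT\eta^2=(K\eta/p)^2.\tag{C.4}$$

We use the Berry–Esseen theorem in the following form. If a sum of independent centered variables, each bounded in absolute value by $b$, has standard deviation $\varsigma$, then its distribution function is uniformly within $O(b/\varsigma)$ of that of $N(0,\varsigma^2)$. For $U_s-\bar U$ we have $b/\varsigma=O((pT)^{-1/2})\to0$. So there is an absolute $c_1>0$ such that, for large $T$,
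$$\mathbb P\big(K\eta\le p(U_s-\bar U)\le2K\eta\big)\ge2c_1.\tag{C.5}$$

**Step 3: an event of constant probability.** Each of the following holds with probability tending to one.

1. We have $u_t=U_t$ for all $t\le2T$. This was shown in Step 2.
2. We have $v_T,v_s,\bar v\le\sqrt K\eta$, and the threshold in (2.2) is at most $\eta^2$. This follows from (C.3), (C.4), item 1 and Markov's inequality.
3. We have $\sigma|U_s|\le p/K$. Only (iii) needs an argument, and there $\mathbb EU_s^2\le p/T=p^4/K^2$.
4. We have $\alpha_t=0$ for all $s\le t<2T$. This fails with probability at most $pL$.
5. There are $10K$ consecutive times in $[s,2T)$ with $\beta_t=1$. Indeed, each of $\lfloor L/(10K)\rfloor$ disjoint blocks has this property independently, with probability $4^{-10K}\ge T^{-0.14}$.

Let $\mathcal G$ be the intersection of these five events with the event in (C.5). For large $T$, we have $\mathbb P(\mathcal G)\ge c_1$.

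**Step 4: on $\mathcal G$ the test selects a bad iterate.** The estimates below are uniform on $\mathcal G$ and over $s\le t<2T$. We have $\eta_t=(1+o(1))\eta$. Throughout these last steps, the second coordinate is at most $v_s+L\eta_s=o(1)$, and $\sigma$ times the absolute value of the first is at most $p/K+\sigma L\eta_sp=o(p)$. Thus (C.2) gives
$$u_t-u_{t+1}=\eta_t(p+\sigma u_{t+1})=(1+o(1))\eta p,\qquad|v_{t+1}-v_t|\le(\tfrac12+o(1))\eta.$$
When $\beta_t=1$, it gives more precisely $v_{t+1}-v_t=(\frac12+o(1))\eta$.

Now $\Delta_t=\langle w_t-w_{t+1},w_t-\bar w\rangle-\frac12\|w_t-w_{t+1}\|_2^2$. Since $|u_t-u_s|=O(L\eta p)=o(\eta)$ and $\bar v\le\sqrt K\eta$, it follows that
$$\Delta_t=\eta p(u_s-\bar u)-(v_{t+1}-v_t)v_t+o(K\eta^2).$$
On $\mathcal G$, the first term lies in $[K\eta^2,2K\eta^2]$. This has two consequences for large $T$.

- If $v_t\le K\eta$, then $\Delta_t\ge(\frac12-o(1))K\eta^2>\eta^2$, so $t$ fails the test (2.2).
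- At the last time of the run in item 5, we have $v_t\ge(5-o(1))K\eta$ and $\beta_t=1$. Then $\Delta_t\le(2-\frac52+o(1))K\eta^2<0$, so this time passes the test.

The last passing time $T^*$ therefore lies in $[s,2T)$ and satisfies $v_{T^*}>K\eta$. By (C.1),
$$\mathbb E\phi(w_{T^*})-\phi^*\ge c_1K\eta/4\ge c\,\eta_T\log T.\qquad∎$$

**Remark 3.** On $[-1,2]\times[0,2]$ we have $\phi(w)-\phi^*\le p(u-1)_++\frac\sigma2u^2+3v$. Take $w=w_{2T}$. By Step 2, the first two terms have total expectation $O(p^2\log T)$ in (i) and (ii), and $O(p/T)$ in (iii). Both quantities are $o(\eta)$. With (C.3), this shows that the last iterate has expected error $O(\eta_T)$ on the same instances.
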